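\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\complex}{\mathbf{C}}
\newcommand{\diag}{\mathop{\bf diag}}

\title{Optimal Lookahead Step Sizes\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sambharya and Stellato that the two and three-step lookahead problems for gradient descent on parametric quadratics have closed-form solutions.
The proof has two steps.
First, we let the step sizes be complex, which turns the non-convex training problem into linear least squares.
Second, we replace each step size by its modulus, which cannot increase the error.
Since the least squares solution is unique, the optimal step sizes must be real and non-negative.
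The second step is a variant of an argument of Fej\'er.
The proof needs no derivatives, discriminants, or theory of orthogonal polynomials, and it is the same for every number of steps.
It recovers the original quadratic and cubic equations under the original assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study step sizes for the family of quadratic problems
\begin{equation}\label{prob:quad}
  \mbox{minimize} \quad (1/2) z^T P z + x^T z
\end{equation}
in the variable $z \in \reals^n$.
All members of the family share the symmetric positive definite matrix $P$, and the parameter $x \in \reals^n$ selects an instance, whose solution is $z^\star(x) = -P^{-1}x$.
Gradient descent with step sizes $\alpha_0, \alpha_1, \dots$ produces the iterates
\begin{equation}\label{eq:gd}
  z^{k+1}(x) = z^k(x) - \alpha_k (P z^k(x) + x).
\end{equation}
The \emph{$B$-step lookahead problem} asks for the next $B$ step sizes, common to a set of training instances, that leave the smallest total squared distance to the solutions.

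\paragraph{Closed-form lookahead.}
The lookahead objective is a polynomial of degree $2B$, and it is non-convex for $B \geq 2$.
Sambharya and Stellato~\cite[Theorems~4 and~5]{lah} nevertheless solve it exactly for $B=2$ and $B=3$.
They show that the optimal step sizes are the roots, in any order, of an explicit quadratic or cubic, that these roots are real, and that they are non-negative for $B=2$.
Their proof excludes repeated step sizes by a Hessian calculation and then eliminates variables from the stationarity conditions.
For $B=2$ it examines a discriminant and applies the Cauchy--Schwarz and Callebaut inequalities.
For $B=3$ it substitutes the two-step solution and arrives at a quintic whose two leading coefficients cancel.

\paragraph{Contributions.}
We replace these calculations with one least squares problem and one inequality.
\begin{itemize}
  \item We prove that, for every $B$, the optimal step sizes are the roots of an explicit polynomial of degree $B$, and that these roots are real and non-negative (Theorem~\ref{thm:main}).
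  The proof is the two paragraphs of Appendix~\ref{proof:main}.
  Beyond elementary linear algebra, it uses only the fundamental theorem of algebra and the triangle inequality.
  \item We read off both closed forms of~\cite{lah}, with their coefficients, from a single determinant (Corollaries~\ref{cor:two} and~\ref{cor:three}).
  \item As a complement that the main proof does not need, we show that the optimal step sizes are positive and distinct, and that every local minimizer is global (Theorem~\ref{thm:local}).
\end{itemize}
Both ingredients of the proof are classical, and the extension to all $B$ can also be deduced from known results on orthogonal polynomials.
What we contribute is the shorter route.

\paragraph{Notation.}
We write $\reals^n$ and $\complex^n$ for the spaces of real and complex vectors of length $n$, and $\|\cdot\|_2$ for the Euclidean norm on either.
For a complex vector $\theta$, the entries of $|\theta|$ are the moduli $|\theta_l|$.
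We fix a factorization $P = Q \diag(\lambda_1,\dots,\lambda_n) Q^T$ with $Q$ orthogonal, and put $\mu = \min_j \lambda_j > 0$ and $L = \max_j \lambda_j$.
An \emph{ordering of the roots} of a polynomial is a vector that lists its complex roots with multiplicity.

\section{Related work}\label{sec:related}
Three lines of earlier work bear on our proof.

\paragraph{Residual polynomials.}
On a quadratic, a first-order method multiplies the initial error by $p(P)$ for a polynomial $p$ with $p(0)=1$.
This viewpoint goes back at least to the conjugate gradient method~\cite{hs} and Young's Chebyshev step sizes~\cite{young}; see Fischer~\cite{fischer} for a full account.
Minimizing the squared error over all such $p$ of bounded degree is a least squares problem, and its solution is an orthogonal polynomial.
Pedregosa and Scieur~\cite[Theorem~3.1]{ps} use this fact for random instances, and Goujaud, Taylor, and Dieuleveut~\cite[Section~2]{gtd} use it for a single instance.
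Both papers realize the optimal polynomial with momentum.
We take the least squares formulation from this literature.
To realize its solution by plain gradient steps, one must also show that it splits into real linear factors.

\paragraph{Orthogonal polynomials and Ritz values.}
The shortest earlier route to Theorem~\ref{thm:main} that we know combines the results above with the theorem that orthogonal polynomials have real zeros~\cite[Theorem~3.3.1]{szego}.
One rewrites the normal equations as orthogonality for a reweighted spectral measure, builds a test polynomial from the sign changes of $p$, and derives a contradiction if there are fewer than $B$ of them.
One also has to cover the case of exactly $B$ eigenvalues, where $p$ has norm zero, before inverting the zeros to get step sizes.
Another route identifies the zeros with the eigenvalues of a symmetric matrix pencil.
Such Ritz and harmonic Ritz values supply the step sizes in limited memory steepest descent~\cite{fletcher,fh}, and Zhou, Gu, and Yuan~\cite{zgy} describe their recovery from moment matrices.
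Our proof constructs neither a test polynomial nor a pencil, and it has no case distinction.

\paragraph{Zeros of extremal polynomials.}
Fej\'er~\cite{fejer} showed that the zeros of a monic polynomial of least norm on a set lie in the convex hull of that set, because a zero outside the hull can be moved closer to every point of the set.
Motzkin and Walsh~\cite{mw} study this principle on finite sets.
The idea of improving a polynomial pointwise by moving its zeros is Fej\'er's, and our second step applies it with the points $1/\lambda_j$.
Here the least squares solution is already known to be unique, so we do not need a strict improvement.
The map $\theta \mapsto |\theta|$ is then enough.

\section{The lookahead framework}\label{sec:framework}
This section writes the training problem of~\cite{lah} in the eigenbasis of $P$ and introduces the quantities that appear in its solution.

\paragraph{The training problem.}
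Suppose that $k$ iterations have been run on the instances $x_1,\dots,x_N$, and collect the next $B$ step sizes in $\theta = (\theta_1,\dots,\theta_B) = (\alpha_k,\dots,\alpha_{k+B-1})$.
By~\eqref{eq:gd}, a step of size $\theta_l$ multiplies the error $z - z^\star(x)$ by $I - \theta_l P$.
It therefore multiplies the $j$-th entry of $Q^T(z - z^\star(x))$ by $1 - \theta_l \lambda_j$.
Since $Q$ is orthogonal, minimizing $\sum_{i=1}^N \|z^{k+B}(x_i) - z^\star(x_i)\|_2^2$ is the problem
\begin{equation}\label{prob:lookahead}
  \mbox{minimize} \quad r(\theta) = \sum_{j=1}^n w_j \prod_{l=1}^B |1 - \theta_l \lambda_j|^2
\end{equation}
in the variable $\theta \in \reals^B$, with weights $w_j = \sum_{i=1}^N \bigl(Q^T(z^k(x_i) - z^\star(x_i))\bigr)_j^2 \geq 0$.
These weights are called $\bar z_j^k$ in~\cite{lah}.

\paragraph{Active eigenvalues.}
We call $\lambda_j$ \emph{active} if $w_j > 0$.
As in~\cite{lah}, our results assume that there are at least $B$ distinct active eigenvalues.
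Otherwise the problem is trivial: any $\theta$ that contains all of their reciprocals has $r(\theta) = 0$.

\paragraph{Moments.}
We define the moments $m_i$, the vector $h \in \reals^B$, and the matrix $H \in \reals^{B \times B}$ by
\begin{equation*}
  m_i = \sum_{j=1}^n w_j \lambda_j^i, \qquad h = (m_1,\dots,m_B), \qquad H = (m_{i+l})_{i,l=1}^B.
\end{equation*}

\section{Solving the lookahead problem}\label{sec:solve}
Section~\ref{subsec:multi} solves problem~\eqref{prob:lookahead} for every $B$ and specializes the answer to two and three steps.
Section~\ref{subsec:local} describes the local minimizers, and Section~\ref{subsec:stoch} replaces the training set by a distribution.

\subsection{Lookahead over any number of steps}\label{subsec:multi}
Our main theorem reduces the problem to solving a linear system and finding the roots of one polynomial.

\begin{theorem}\label{thm:main}
Suppose that there are at least $B$ distinct active eigenvalues.
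Then $H$ is positive definite.
Let $u^\star = -H^{-1}h$ and
\begin{equation*}
  q(t) = t^B + u_1^\star t^{B-1} + \dots + u_B^\star.
\end{equation*}
All roots of $q$ are real and non-negative, and the global minimizers of problem~\eqref{prob:lookahead} are exactly the orderings of the roots of $q$.
\end{theorem}

The proof is in Appendix~\ref{proof:main}.
The polynomial can be written directly in terms of the moments:
\begin{equation}\label{eq:det}
  q(t) \det H = \det \begin{bmatrix}
    t^B & t^{B-1} & \cdots & 1 \\
    m_1 & m_2 & \cdots & m_{B+1} \\
    \vdots & \vdots & & \vdots \\
    m_B & m_{B+1} & \cdots & m_{2B}
  \end{bmatrix}.
\end{equation}
To check this standard identity, add $u_l^\star$ times column $l+1$ to the first column, for $l = 1,\dots,B$.
Because $h + Hu^\star = 0$, the first column becomes $(q(t),0,\dots,0)$, and the lower right block is $H$.
For comparison with~\cite{lah}, we now write $a,b,c,d,e,f$ for $m_1,\dots,m_6$.

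\subsubsection{Two-step lookahead}
For $B=2$, the determinant in~\eqref{eq:det} is $(bd - c^2)t^2 - (ad - bc)t + (ac - b^2)$, and $bd - c^2 = \det H > 0$.
The quadratic formula gives the first closed form.

\begin{corollary}[{\cite[Theorem~4]{lah}}]\label{cor:two}
If there are at least two distinct active eigenvalues, then the numbers
\begin{equation*}
  \frac{ad - bc \pm \sqrt{(ad - bc)^2 - 4(ac - b^2)(bd - c^2)}}{2(bd - c^2)}
\end{equation*}
are real and non-negative, and their orderings are exactly the optimal two-step schedules.
\end{corollary}

The sign of the discriminant is a consequence of Theorem~\ref{thm:main}, so it needs no separate verification.

\subsubsection{Three-step lookahead}
For $B=3$, we expand the determinant in~\eqref{eq:det} along its first row and change the overall sign.
This gives the second closed form.

\begin{corollary}[{\cite[Theorem~5]{lah}}]\label{cor:three}
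If there are at least three distinct active eigenvalues, then the optimal three-step schedules are exactly the orderings of the roots of the cubic $d_3 t^3 + d_2 t^2 + d_1 t + d_0$, where
\begin{align*}
  d_3 &= -b(df - e^2) + c(cf - de) - d(ce - d^2) = -\det H < 0, \\
  d_2 &= a(df - e^2) - c(bf - ce) + d(be - cd), \\
  d_1 &= -a(cf - de) + b(bf - ce) - d(bd - c^2), \\
  d_0 &= a(ce - d^2) - b(be - cd) + c(bd - c^2).
\end{align*}
All three roots are real and non-negative.
\end{corollary}

Multiplied out, these are the coefficients of~\cite[Appendix~C.4]{lah}.
Non-negativity is a small addition to the original statement.

\subsection{Local minimizers}\label{subsec:local}
The original proof starts from the fact that a local minimizer has no repeated step size~\cite[Theorem~2]{lah}.
Ours does not use this fact, but the next theorem contains it.

\begin{theorem}\label{thm:local}
Suppose that there are at least $B$ distinct active eigenvalues.
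Then the roots of $q$ are distinct and lie in $[1/L, 1/\mu]$, and every local minimizer of problem~\eqref{prob:lookahead} is a global minimizer.
\end{theorem}

The proof is in Appendix~\ref{proof:local}.
In particular, the problem has exactly $B!$ local minimizers, which differ only in the order of the steps.

\subsection{Lookahead in expectation}\label{subsec:stoch}
Theorems~\ref{thm:main} and~\ref{thm:local} do not depend on where the non-negative weights come from.
Let $x$ be random with mean $\bar x$ and finite covariance $\Sigma$, and start from $z^0(x) = 0$, so that the initial error is $P^{-1}x$.
The calculation of Section~\ref{sec:framework} shows that $\mathbf{E}\|z^{k+B}(x) - z^\star(x)\|_2^2$ equals $r(\theta)$ with the weights
\begin{equation*}
  w_j = \frac{(Q^T \bar x)_j^2 + (Q^T \Sigma Q)_{jj}}{\lambda_j^2} \prod_{l=0}^{k-1} (1 - \alpha_l \lambda_j)^2.
\end{equation*}
All of the results above therefore apply to the expected error.
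For Gaussian $x$, this reduction is due to~\cite[Theorem~6]{lah}, where the term containing the mean should be read with a square.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\paragraph{Allowing complex step sizes.}
Formula~\eqref{prob:lookahead} defines $r$ on all of $\complex^B$.
For $\theta \in \complex^B$, define $u = u(\theta) \in \complex^B$ by
\begin{equation}\label{eq:coeffs}
  (t - \theta_1) \cdots (t - \theta_B) = t^B + u_1 t^{B-1} + \dots + u_B.
\end{equation}
By the fundamental theorem of algebra, every $u \in \complex^B$ arises in this way.
Setting $t = 1/\lambda_j$ in~\eqref{eq:coeffs} and multiplying by $\lambda_j^B$ shows that
\begin{equation}\label{eq:ls}
  r(\theta) = \sum_{j=1}^n w_j \bigl|1 + u_1 \lambda_j + \dots + u_B \lambda_j^B\bigr|^2 = \|Au + s\|_2^2,
\end{equation}
where $A_{jl} = \sqrt{w_j}\,\lambda_j^l$ and $s_j = \sqrt{w_j}$ are real.
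If $Au = 0$, then $u_1 + u_2\lambda + \dots + u_B \lambda^{B-1}$ vanishes at $B$ distinct active eigenvalues, so $u = 0$.
Hence $A^TA = H$ is positive definite, and $\|Au+s\|_2^2$ has the unique minimizer $-(A^TA)^{-1}A^Ts = -H^{-1}h = u^\star$ over $\complex^B$.
The minimizers of $r$ over $\complex^B$ are therefore exactly the orderings of the roots of $q$.

\paragraph{Taking moduli.}
Let $\theta$ be one of these minimizers.
Since $\lambda_j > 0$, the triangle inequality gives
\begin{equation*}
  \bigl|1 - |\theta_l| \lambda_j\bigr| \leq |1 - \theta_l \lambda_j| \qquad \text{for all $l$ and $j$},
\end{equation*}
so $r(|\theta|) \leq r(\theta)$.
Thus $|\theta|$ is also a minimizer, which makes it an ordering of the roots of $q$.
These roots are therefore real and non-negative.
In particular, all minimizers over $\complex^B$ lie in $\reals^B$, so they are exactly the minimizers over $\reals^B$.
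\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{proof:local}

\paragraph{Locating the roots.}
Let $\theta \in \reals^B$ be an ordering of the roots of $q$, and move each entry to the nearest point of $[1/L,1/\mu]$.
This interval contains every $1/\lambda_j$, so no factor $|1 - \theta_l\lambda_j| = \lambda_j |1/\lambda_j - \theta_l|$ increases.
The new vector is again a minimizer, and by Theorem~\ref{thm:main} it is an ordering of the roots of $q$.
Hence the roots lie in the interval.

\paragraph{Separating equal step sizes.}
Suppose that $\theta \in \reals^B$ has a repeated entry, say $\theta_1 = \theta_2 = \tau$, and let $g(\lambda) = \prod_{l=2}^B (1 - \theta_l \lambda)$.
We move in a direction of negative curvature of the Hessian computed in~\cite[Appendix~C.2]{lah}.
From $(1 - (\tau + \epsilon)\lambda)(1 - (\tau - \epsilon)\lambda) = (1 - \tau\lambda)^2 - \epsilon^2\lambda^2$, we get
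\begin{equation*}
  r(\tau + \epsilon, \tau - \epsilon, \theta_3, \dots, \theta_B) = r(\theta) - 2\epsilon^2 \sum_{j=1}^n w_j \lambda_j^2 g(\lambda_j)^2 + O(\epsilon^4).
\end{equation*}
The polynomial $g$ has degree at most $B-1$ and $g(0) = 1$, so it is non-zero at some active eigenvalue.
The sum is therefore positive, and $\theta$ is not a local minimizer.
In particular, the roots of $q$ are distinct.

\paragraph{From local to global.}
Let $\theta \in \reals^B$ be a local minimizer.
Its entries are distinct, so there is a $\delta > 0$ such that the intervals $J_l = [\theta_l - \delta, \theta_l + \delta]$ are disjoint and $r \geq r(\theta)$ on $J_1 \times \dots \times J_B$.
The polynomial~\eqref{eq:coeffs} takes values of opposite sign at the two ends of each $J_l$.
The same is true of $t^B + v_1 t^{B-1} + \dots + v_B$ for every $v \in \reals^B$ close enough to $u(\theta)$.
That polynomial then has a root in each $J_l$, so $v = u(\theta')$ for some $\theta' \in J_1 \times \dots \times J_B$.
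By~\eqref{eq:ls}, $u(\theta)$ is a local minimizer of the convex function $\|Av + s\|_2^2$ on $\reals^B$.
Hence $u(\theta) = u^\star$, and $\theta$ is a global minimizer.
\qed

\end{document}
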